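\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\bm 1}
\newcommand{\z}{\bm z}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rnon}{\mathcal{R}^{\mathrm{non}}_n}
\newcommand{\Rad}{\mathcal{R}^{\mathrm{ad}}_n}

\begin{document}
\title{Minimax estimation of CVaR sensitivity with many Gaussian risk factors: adaptive sampling squares the gain over Monte Carlo}
\author{Claude}
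\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity of conditional value at risk (CVaR) is the integral of a function that jumps at an unknown quantile. Known error rates of randomized quasi-Monte Carlo (RQMC) for this problem approach the Monte Carlo rate as the dimension grows. We determine how much any simulation method can gain in the worst case over a class of models with $d\ge2$ Gaussian risk factors. The class is defined by moment bounds on the pathwise derivative and on weighted first-order gradients, and it requires no monotonicity or convexity. Let $s_n\ge1$ be the least radius at which the weighted ball contains $n$ integer points. Suppose that the weights decay at most geometrically, that $n\le e^{d^2}$, and that the moment bound is a large enough constant. Then the minimax mean squared error from $n$ model evaluations is of order $1/(ns_n)$ if the points are chosen in advance, and of order $1/(ns_n^2)$ if they are chosen adaptively. The constants depend on neither $n$ nor $d$. Two batches of evaluations attain the second rate. The first lower bound covers every RQMC point set with any post-processing, and both lower bounds allow the method to observe gradients.
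\end{abstract}

\section{Introduction}\label{sec:intro}

Derivatives of conditional value at risk (CVaR) with respect to positions or model parameters are needed to allocate capital and to optimize portfolios. They usually have to be simulated, and the expensive step is the revaluation of the portfolio in each scenario. The standard method is the infinitesimal perturbation analysis (IPA) estimator of \citet{hongliu}. It averages the pathwise derivative of the loss over the scenarios beyond the estimated value at risk (VaR). With $n$ independent scenarios its error is of order $n^{-1/2}$.

\citet{he} analyzed this estimator under randomized quasi-Monte Carlo (RQMC) sampling. Building on \citet{hewang} and \citet{he2018}, he obtained the mean error $O(n^{-1/2-1/(4d-2)+\epsilon})$ in dimension $d$, under a boundary growth condition and a Minkowski content condition. See also \citet{liu} for scrambled nets and discontinuous integrands. In the experiments of \citet{he}, the advantage of RQMC is much smaller for ten assets than for one. He attributes this to the jump at the VaR together with the dimension, and he leaves smoothing and dimension reduction as possible remedies.

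Both remedies have been studied for related integrals. Integrating out one variable restores nearly first-order convergence for smooth models that are monotone in that variable \citep{he2019,gks}, and gradients can be used to choose the coordinates \citep{liuowen}. On the other hand, \citet{hoytowen} showed that a jump can raise the mean dimension of a ridge function from order $1$ to order $\sqrt d$. For Lipschitz functions in fixed dimension, \citet{bernard} showed that adaptive deterministic refinement computes a failure probability at the optimal rate $n^{-1/(d-1)}$. These results leave two questions open. How much can be gained over Monte Carlo when $n$ is not astronomically large compared with $d$? And is the price of the jump a defect of the estimator, of RQMC, or of the problem itself?

We answer both questions for a class of models with Gaussian risk factors and first-order regularity (Assumption~\ref{ass}). Call $1/(n\cdot\mathrm{MSE})$ the gain of a method, where MSE is its worst-case mean squared error over the class. The answer is expressed by a number $s_n$ that is obtained by counting lattice points. Assume that $d\ge2$, that $n\le e^{d^2}$, that the weights of the factors decay at most geometrically, and that the constant defining the class is large enough. Then the following statements hold up to factors independent of $n$ and $d$ (Theorem~\ref{thm:main}).
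\begin{itemize}
\item The best gain with scenarios chosen in advance is $s_n$. No RQMC point set exceeds it, whatever smoothing or regression is applied to the output.
\item The best gain with adaptively chosen scenarios is $s_n^2$, and two batches suffice. Further batches and gradient evaluations do not improve the order. This is also the best gain for the plain mean of a function without a jump (Remark~\ref{rem:mean}).
\end{itemize}
Thus the jump reduces the gain to its square root when the scenarios are fixed in advance, and costs only a constant otherwise. For equal weights and $2^d\le n\le e^{d^2}$, the two gains are $\sqrt d\,n^{1/d}$ and $d\,n^{2/d}$. For weights $j^{-2a}$ and any $d\ge\log_2n$, they are $(\log n)^{a+1/2}$ and $(\log n)^{2a+1}$. For ten factors, the restriction on the sample size reads $n\le e^{100}$. We know of no earlier matching bounds for this problem that are uniform in the dimension.

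Several ingredients are borrowed. Subtracting an approximation before sampling goes back to \citet{bakhvalov}, and surrogate models guide quantile simulation in \citet{cannamela}. Learning a set from the low-degree Hermite coefficients of its indicator follows \citet{kos}, and the rotation in Lemma~\ref{lem:rot} is the Maurey--Pisier argument \citep{pisier}. The numbers $1/s_n$ are, up to constants, the approximation numbers studied by \citet{kmu}. The rank argument in our lower bound is related to the Schur product technique \citep{vybiral,hknv} and to lower bounds for trace estimation \citep{wimmer}. The main new step in the upper bound is a hierarchy of surrogates for the tail event, each smoothed at its own scale. It locates the level set without a uniform approximation of the loss and without a logarithmic loss in the rate.

Section~\ref{sec:back} describes the models and the methods. Section~\ref{sec:main} contains the estimator and the upper and lower bounds. Section~\ref{sec:ex} evaluates $s_n$ and checks the assumption for option portfolios and quadratic losses. Section~\ref{sec:concl} concludes, and the Appendix proves a counting lemma.

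\section{Background and Simulation-based Estimation}\label{sec:back}

Fix $\alpha\in(0,1)$ and $d\ge2$. The loss $L=L(\theta)$ and its pathwise derivative $L'=\mathrm dL/\mathrm d\theta$ are functions of risk factors $\z\sim N(\bm0,I_d)$. In RQMC one takes $z_j=\Phi^{-1}(u_j)$, where $\Phi$ is the standard normal distribution function. The VaR is $v=\inf\{y:\Prob(L\le y)\ge\alpha\}$. Under the conditions of \citet{hongliu}, the derivative of the CVaR with respect to $\theta$ equals
\begin{equation}\label{eq:mu}
\mu=\frac{A}{1-\alpha},\qquad A=\E[L'\one\{L>v\}].
\end{equation}
We keep $\theta$ fixed, call the pair $(L,L')$ a model, and take \eqref{eq:mu} as the quantity to be estimated. All gradients below are with respect to $\z$.

The importance of the factors is described by weights $1=\gamma_1\ge\gamma_2\ge\dots\ge\gamma_d>0$. Put
\[
|\bm x|_\gamma^2=\sum_{j=1}^d\frac{x_j^2}{\gamma_j},\qquad
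N(s)=\#\{\bm k\in\Z^d:|\bm k|_\gamma\le s\},\qquad
s_n=\min\{s\ge1:N(s)\ge n\}.
\]
The Euclidean norm satisfies $|\bm x|\le|\bm x|_\gamma$.

\begin{assumption}\label{ass}
The functions $L$ and $L'$ are locally Lipschitz on $\R^d$. For a constant $K\ge1$,
\begin{align}
\E\big[(1+|L'|^6+|\nabla L|_\gamma^6)\,\one\{|L-v|\le h\}\big]&\le Kh\quad\text{for all }h>0,\label{eq:A1}\\
\E\big[|L'|^6+|\nabla L'|_\gamma^2\big]&\le K.\label{eq:A2}
\end{align}
We write $\F=\F(\alpha,\gamma,K)$ for the class of these models.
\end{assumption}

Condition \eqref{eq:A1} is a Gaussian counterpart of the Minkowski content condition of \citet{he}. It implies $\Prob(L=v)=0$, so that $\Prob(L>v)=1-\alpha$. Both $L$ and $L'$ may be unbounded, and the tail event may have any number of components.

\begin{definition}
A \emph{method} may depend on $\alpha,\gamma,K,n$ and may use random numbers. It evaluates the model at no more than $n$ points. An evaluation returns $L$, $L'$, and their gradients where these exist. The output $\hat\mu$ is any measurable function of the points, the answers and the random numbers. In an \emph{adaptive} method each point may depend on the earlier answers. In a \emph{nonadaptive} method all points are drawn before any answer is seen. We denote by $\Rad$ and $\Rnon$ the infimum of
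\[
\sup_{(L,L')\in\F}\E[(\hat\mu-\mu)^2]
\]
over adaptive and nonadaptive methods, respectively.
\end{definition}

The IPA estimator with any RQMC point set is nonadaptive. It remains so after a fixed rotation of the factors, a fixed change of measure, kernel smoothing or regression. Dimension reduction from sampled gradients and conditioning by numerical root finding are adaptive methods, once their evaluations are counted. Only model evaluations are charged, so integrals of known functions are free.

\section{Minimax Estimation of CVaR Sensitivity}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a constant $K_0(\alpha)$ with the following property. Let $K\ge K_0(\alpha)$, $d\ge2$ and $1\le n\le e^{d^2}$. Suppose that $\gamma_j\ge e^{-b(j-1)}$ for some $b\ge0$ and all $j$. Then
\[
\Rnon\asymp\frac1{n\,s_n},\qquad \Rad\asymp\frac1{n\,s_n^2},
\]
where the implied constants depend only on $\alpha$, $K$ and $b$. The first rate is attained with independent Gaussian points, and the second with two batches of points. Neither method evaluates gradients.
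\end{theorem}

The theorem follows from Theorems~\ref{thm:upper} and \ref{thm:lower}, which do not need the assumptions $n\le e^{d^2}$ and $\gamma_j\ge e^{-b(j-1)}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $K$ and may change from line to line. Norms $\|\cdot\|_r$ refer to the standard Gaussian measure.

\subsection{Hermite expansions and smoothing}

Let $H_{\bm l}$, $\bm l\in\mathbb N_0^d$, be the orthonormal Hermite polynomials, and put $\lambda_{\bm l}=\sum_jl_j/\gamma_j$. If $f=\sum f_{\bm l}H_{\bm l}\in L^2$ is locally Lipschitz with square integrable gradient, then $\E|\nabla f|_\gamma^2=\sum\lambda_{\bm l}f_{\bm l}^2$. The weighted Ornstein--Uhlenbeck semigroup is $T_tf=\sum e^{-t\lambda_{\bm l}}f_{\bm l}H_{\bm l}$. For $S\ge1$, let $\Pi$ be the orthogonal projection onto the span of $\{H_{\bm l}:\lambda_{\bm l}\le S^2\}$. Then
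\begin{equation}\label{eq:tail}
\|T_t(f-\Pi f)\|_2^2\le e^{-2tS^2}S^{-2}\,\E|\nabla f|_\gamma^2,\qquad t\ge0.
\end{equation}

\begin{lemma}\label{lem:rot}
Let $f$ be bounded and locally Lipschitz, and let $\bm\zeta$ be an independent copy of $\z$. With an absolute constant $C$,
\[
\|f-T_tf\|_6^6\le Ct^3\,\E|\nabla f|_\gamma^6,\qquad \E|f(\z)-f(\bm\zeta)|\le C\,\E|\nabla f|.
\]
\end{lemma}
\begin{proof}
For angles $\vartheta_j\in[0,\pi/2]$ and $0\le r\le1$, put $z_j(r)=z_j\cos r\vartheta_j+\zeta_j\sin r\vartheta_j$. The vector $\z(r)$ is standard Gaussian. Its derivative in $r$ is independent of it and has independent $N(0,\vartheta_j^2)$ components. Integrating $\mathrm df(\z(r))/\mathrm dr$ and using Minkowski's inequality gives
\[
\|f(\z(1))-f(\z)\|_q\le\|\zeta_1\|_q\,\Big\|\Big(\sum_j\vartheta_j^2(\partial_jf)^2\Big)^{1/2}\Big\|_q,\qquad q\ge1.
\]
The choice $\vartheta_j=\pi/2$, $q=1$ gives the second claim. For the first, take $q=6$ and $\cos\vartheta_j=e^{-t/\gamma_j}$. Then $T_tf(\z)=\E[f(\z(1))\mid\z]$ by Mehler's formula. Moreover $\vartheta_j^2\le2t/\gamma_j$, because $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$.
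\end{proof}

The next lemma explains why Assumption~\ref{ass} contains no lower bound on the density of $L$.

\begin{lemma}\label{lem:dens}
There is $c_1=c_1(\alpha,K)>0$ such that, for every model in $\F$ and $0<h\le1$,
\[
\Prob(L>v+h)\le1-\alpha-c_1h,\qquad \Prob(L>v-h)\ge1-\alpha+c_1h.
\]
\end{lemma}
\begin{proof}
By monotonicity it suffices to treat $h\le\alpha(1-\alpha)/(2K)$. Let $f=\min\{1,(L-v)^+/h\}$. Then $\Prob(f=0)=\alpha$, and $\Prob(f=1)\ge(1-\alpha)/2$ by \eqref{eq:A1}. Lemma~\ref{lem:rot}, the Cauchy--Schwarz inequality and \eqref{eq:A1} give
\[
\frac{\alpha(1-\alpha)}2\le C\,\E|\nabla f|\le\frac Ch\,(Kh)^{1/2}\,\Prob(v<L<v+h)^{1/2}.
\]
This proves the first inequality. The second follows in the same way from $f=\min\{1,(v-L)^+/h\}$.
\end{proof}

The cost of estimating $\Pi f$ is governed by the function $\kappa(\z)=\sum_{\lambda_{\bm l}\le S^2}H_{\bm l}(\z)^2$. Its mean can be much larger than $N(S)$, but its typical value is controlled by a lattice count. The following lemma is proved in the Appendix.

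\begin{lemma}\label{lem:kappa}
There is an absolute constant $C_1\ge1$ such that $(\E\sqrt\kappa)^2\le C_1N(C_1S)$ for all $S\ge1$, all $d$ and all weights.
\end{lemma}

Given independent Gaussian points $\z_1,\dots,\z_m$, define
\begin{equation}\label{eq:hatPi}
\hat\Pi f=\sum_{\lambda_{\bm l}\le S^2}\Big(\frac1m\sum_{i=1}^mf(\z_i)H_{\bm l}(\z_i)\one\{\kappa(\z_i)\le m\}\Big)H_{\bm l}.
\end{equation}
As an estimator of $\Pi f$, it has squared bias at most $\E[f^2\one\{\kappa>m\}]$ by Bessel's inequality. Its total variance is at most $m^{-1}\E[f^2\kappa\one\{\kappa\le m\}]$. Hence
\begin{equation}\label{eq:learn}
\E\|\hat\Pi f-\Pi f\|_2^2\le\E[f^2\min\{1,\kappa/m\}].
\end{equation}

\subsection{A two-batch estimator}\label{sec:alg}

The estimator has a sample size $m$ and a resolution $S\ge1$. For $k=0,\dots,k_*$, where $k_*=\lfloor\log_2S\rfloor$, put
\[
y_k=2^k/S,\qquad t_k=2(k+1)/S^2,\qquad w_k=(2^{-k}+y_k)^{1/3}.
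\]
Then $1/2<y_{k_*}\le1$ and $w_{k+1}\ge w_k/2$, and $\sum_kw_k$ is bounded by an absolute constant. We write $\E_z$ and $\Prob_z$ for integration over a Gaussian $\z$ with all samples held fixed.

\medskip\noindent\textbf{First batch.} Evaluate the model at $2m$ independent Gaussian points. Let $\tilde v$ be the empirical $\alpha$-quantile of the first $m$ losses. Use the other $m$ points in \eqref{eq:hatPi} to form
\[
\hat G=\hat\Pi L',\qquad \hat\psi_k=T_{t_k}\hat\Pi\psi_k,\qquad\text{where }\psi_k=\max\Big\{-1,\min\Big\{1,\frac{L-\tilde v}{y_k}\Big\}\Big\}.
\]
The set $R_k=\{\z:|\hat\psi_k(\z)|<3/4\}$ consists of the points on which level $k$ is undecided. We classify each point at the coarsest level that decides it. That is, $\chi(\z)=\one\{\hat\psi_k(\z)>0\}$, where $k$ is the largest index with $\z\notin R_k$, and $\chi(\z)=0$ if there is no such index. Finally, put
\[
\varrho=1+\sum_{k=0}^{k_*}\frac{w_k}{y_k}\one_{R_k}.
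\]

\medskip\noindent\textbf{Second batch.} Let $p=\varrho/\E_z\varrho$ in the adaptive version and $p=1$ in the nonadaptive version. Evaluate the model at $m$ independent points with density $p$ relative to the Gaussian measure. Writing a subscript $i$ for values at the $i$th point, define
\begin{align*}
\hat Q(y)&=\E_z\chi+\frac1m\sum_{i=1}^m\frac{\one\{L_i>y\}-\chi_i}{p_i},\\
\hat A(y)&=\E_z[\chi\hat G]+\frac1m\sum_{i=1}^m\frac{L'_i\one\{L_i>y\}-\chi_i\hat G_i}{p_i}.
\end{align*}
Given the first batch, these are unbiased for $\Prob(L>y)$ and $\E[L'\one\{L>y\}]$. The function $\hat Q$ is nonincreasing. Let $\hat v=\inf\{y:\hat Q(y)\le1-\alpha\}$, with $\hat v=0$ if the infimum is not finite. The result of the run is $\hat A(\hat v)$, truncated to $[-K,K]$.

\medskip
The estimator $\hat\mu$ is the median of $13$ independent runs, divided by $1-\alpha$. The runs can be made in parallel, so $\hat\mu$ uses $39m$ evaluations in two batches. When $p=1$, all points can be drawn in advance.

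\subsection{Stochastic bounds}

Put $\iota=2$ for the adaptive version and $\iota=1$ for the nonadaptive version.

\begin{proposition}\label{prop:var}
Let $(L,L')\in\F$, $S\ge1$ and $S^6N(C_1S)\le78m$. For each $x\ge1$, with probability at least $1-C/x-Cm^{-2/3}$, the first batch satisfies
\begin{equation}\label{eq:var}
\sup_{|y-v|\le1/(8S)}\E_z\frac{(\one\{L>y\}-\chi)^2}{p}+\E_z\frac{(L'\one\{L>v\}-\chi\hat G)^2}{p}\le\frac{Cx^2}{S^\iota}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dens} and Chebyshev's inequality, $|\tilde v-v|\le1/(8S)$ except with probability $CS^2/m\le Cm^{-2/3}$. We condition on such a value of $\tilde v$. Then
\[
\{|L-\tilde v|\le y_k\}\subset U_k:=\{|L-v|\le2y_k\},
\]
and \eqref{eq:A1} gives $\E_z|\nabla\psi_k|_\gamma^6\le Cy_k^{-5}$ and $\E_z|\nabla\psi_k|_\gamma^2\le Cy_k^{-1}$. By Lemma~\ref{lem:kappa},
\begin{equation}\label{eq:small}
\E\min\{1,\kappa/m\}\le\E\sqrt{\kappa/m}\le CS^{-3}.
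\end{equation}

\emph{Accuracy of the surrogates.} Let $B_k=\{\z:|\hat\psi_k-\psi_k|>1/4\}$, and write
\[
\hat\psi_k-\psi_k=(T_{t_k}\psi_k-\psi_k)-T_{t_k}(\psi_k-\Pi\psi_k)+T_{t_k}(\hat\Pi\psi_k-\Pi\psi_k).
\]
On $B_k$, one of the three terms exceeds $1/12$ in absolute value. We apply Markov's inequality to the sixth power of the first term and to the squares of the other two. Lemma~\ref{lem:rot}, \eqref{eq:tail}, \eqref{eq:learn} and \eqref{eq:small} yield
\[
\E\,\Prob_z(B_k)\le C\Big(\frac{t_k^3}{y_k^5}+\frac{e^{-4(k+1)}}{S^2y_k}+\frac1{S^3}\Big)\le Cy_k8^{-k}\big((k+1)^38^{-k}+y_k^2\big),
\]
where we used $Sy_k=2^k$. Therefore
\[
\E\sum_{k=0}^{k_*}\frac{\Prob_z(B_k)}{y_k8^{-k}w_k^3}\le C\sum_{k=0}^{k_*}\big((k+1)^34^{-k}+y_k\big)\le C.
\]
Next, \eqref{eq:A2}, \eqref{eq:tail} with $t=0$, \eqref{eq:learn}, H\"older's inequality and \eqref{eq:small} give
\begin{equation}\label{eq:G}
\E\|L'-\hat G\|_2^2\le KS^{-2}+K^{1/3}(CS^{-3})^{2/3}\le CS^{-2}.
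\end{equation}
So, except with probability $C/x$,
\begin{equation}\label{eq:good}
\Prob_z(B_k)\le x\,y_k8^{-k}w_k^3\quad\text{for all }k,\qquad \|L'-\hat G\|_2^2\le xS^{-2}.
\end{equation}
We assume \eqref{eq:good} from now on.

\emph{Location of the misclassified points.} We use two observations.
\begin{itemize}
\item[(i)] If $\z\in R_k\setminus B_k$, then $|\psi_k(\z)|<1$, and hence $\z\in U_k$.
\item[(ii)] If $\z\notin R_k\cup B_k$, then $L-\tilde v$ has the sign of $\hat\psi_k$, and $|L-\tilde v|\ge y_k/2\ge1/(2S)$. Hence $\one\{\hat\psi_k>0\}=\one\{L>y\}$ at $\z$ whenever $|y-v|\le1/(8S)$.
\end{itemize}
Let $M$ be the set on which $\chi\ne\one\{L>y\}$ for some $y$ with $|y-v|\le1/(8S)$. We claim that $M$ is covered by the sets
\[
M_{-1}=R_0\cap U_0,\qquad M_j=B_j\cap R_{j+1}\cap U_{j+1}\quad(0\le j<k_*),\qquad M_{k_*}=B_{k_*}.
\]
Let $\z\in M$, and let $j$ be the largest index with $\z\in B_j$, or $j=-1$ if there is none. The claim is clear if $j=k_*$. Otherwise, (ii) shows that no level above $j$ decides $\z$, because the decision would be correct. Thus $\z\in R_{j+1}\setminus B_{j+1}$, and (i) gives $\z\in M_j$.

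\emph{Summation.} Put $Y=1+|L'|^2$. By \eqref{eq:A1}, $\E_z[Y\one_{M_{-1}}]\le C/S$. For $j\ge0$ we have $\E_z[Y^3\one_{M_j}]\le Cy_j$, by \eqref{eq:A1} if $j<k_*$ and by \eqref{eq:A2} if $j=k_*$. H\"older's inequality and \eqref{eq:good} then give
\[
\E_z[Y\one_{M_j}]\le Cy_j^{1/3}\,\Prob_z(B_j)^{2/3}\le Cx\,y_j4^{-j}w_j^2 .
\]
Moreover, $\varrho\ge S$ on $M_{-1}$, and $\varrho\ge cw_j/y_j$ on $M_j$ for $0\le j\le k_*$. Since $y_j4^{-j}=2^{-j}/S$ and $y_j^24^{-j}=S^{-2}$, summation over $j$ yields
\begin{equation}\label{eq:miss}
\E_z[Y\one_M]\le\frac{Cx}S,\qquad \E_z\frac{Y\one_M}{\varrho}\le\frac{Cx}{S^2}\Big(1+\sum_jw_j\Big)\le\frac{Cx}{S^2}.
\end{equation}
By (i), $\Prob_z(R_k)\le\Prob_z(U_k)+\Prob_z(B_k)\le Cxy_k$, and so $\E_z\varrho\le Cx$. Finally,
\[
L'\one\{L>v\}-\chi\hat G=L'(\one\{L>v\}-\chi)+\chi(L'-\hat G).
\]
Hence the left side of \eqref{eq:var} is at most $2\E_z[Y\one_M/p]+2\E_z[(L'-\hat G)^2/p]$. Now use \eqref{eq:good} and \eqref{eq:miss}, together with $1/p\le Cx/\varrho\le Cx$ in the adaptive version.
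\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $s=1$, or let $s>1$ satisfy $s^6N(s)\le n$. Then, with $C=C(\alpha,K)$,
\[
\Rnon\le\frac C{ns},\qquad\Rad\le\frac C{ns^2}.
\]
\end{theorem}

\begin{proof}
We have $|A|\le K$ by \eqref{eq:A2}, so for $n<39$ the output $0$ suffices. Otherwise put $m=\lfloor n/39\rfloor\ge n/78$. If $s>C_1$, take $S=s/C_1$, so that Proposition~\ref{prop:var} applies. If $s\le C_1$, take $S=1$ and run the second batch with $\chi=\hat G=0$ and $p=1$. Then \eqref{eq:var} follows directly from \eqref{eq:A2}. In both cases $s/C_1\le S\le Cm^{1/6}$.

Consider one run, and put $\delta=(mS^\iota)^{-1/2}$. Let $1\le x\le c_2m^{1/5}$ and $h=x^2\delta$. Since $S\delta\le Cm^{-5/12}$, we have $h\le1/(8S)$ if the constant $c_2$ is small enough. The bound \eqref{eq:var} fails with probability at most $C/x$. Condition on a first batch for which it holds.

The variances of $\hat Q(v+h)$, $\hat Q(v-h)$ and $\hat A(v)$ are then at most $Cx^2\delta^2$. By Lemma~\ref{lem:dens} and Chebyshev's inequality, except with probability $C/x^2$,
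\[
\hat Q(v+h)<1-\alpha<\hat Q(v-h)\qquad\text{and}\qquad|\hat A(v)-A|\le x^3\delta.
\]
On this event $|\hat v-v|\le h$, and therefore
\[
|\hat A(\hat v)-\hat A(v)|\le\frac1m\sum_{i=1}^m\frac{|L'_i|\one\{|L_i-v|\le h\}}{p_i}.
\]
The right side has mean at most $Kh$ by \eqref{eq:A1}. It exceeds $x^3\delta$ with probability at most $K/x$.

Let $D$ be the absolute error of the run divided by $\delta$. Truncation does not increase the error, so we have shown that $\Prob(D>2x^3)\le C/x$ for $0<x\le c_2m^{1/5}$, the case $x<1$ being trivial. Consequently
\[
\Prob(D>t)\le C(t^{-1/3}+m^{-1/5}),\qquad t\ge1.
\]
Truncation also gives $D\le2K/\delta\le Cm^{2/3}$. It follows that $\Prob(D>t)\le Ct^{-3/10}$ for all $t\ge1$.

The median of $13$ runs has error above $t\delta$ only if at least $7$ runs do. This has probability at most $Ct^{-21/10}$. Integrating against $2t\,\mathrm dt$ gives $\E[(\hat\mu-\mu)^2]\le C\delta^2\le C/(ns^\iota)$.
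\end{proof}

\subsection{Lower bounds}

We hide a random perturbation of the loss in a thin slab around the VaR. An adaptive method can place all its points in the slab. A nonadaptive method cannot, because it does not know where the slab is.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are $K_0(\alpha)$ and $c=c(\alpha)>0$ such that the following statements hold for all $K\ge K_0(\alpha)$ and $S\ge1$.
\begin{itemize}
\item[(a)] If $S\le n$ and $N(S)\ge2^{14}n$, then $\Rnon\ge c/(nS)$.
\item[(b)] If $N(S)\ge2^{14}nS$, then $\Rad\ge c/(nS^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the uniform variables $t=\Phi(z_1)$ and $\bm u=(\Phi(z_2),\dots,\Phi(z_d))$. Since $\Phi'\le1$, derivatives in $\z$ are bounded by the corresponding derivatives in $(t,\bm u)$. Put
\[
a=\frac{1-\alpha}2,\qquad\varepsilon=\frac{\alpha(1-\alpha)}{40S}.
\]
A slab is a set $\{|t-\ell|<5\varepsilon\}$ with $\ell\in[\alpha/4,3\alpha/4]$. There are at least $S$ disjoint slabs.

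Fix a method, and let $\mathcal R$ be its worst-case mean squared error. In case (a), put $\nu=n/S$ and choose a slab in which the expected number of points is at most $\nu$. In case (b), put $\nu=n$ and choose any slab. Let
\[
\Lambda=\{\bm k\in\Z^{d-1}:|(0,\bm k)|_\gamma\le S\}.
\]
As $\gamma_1=1$, we have $N(S)\le3S|\Lambda|$. In both cases, therefore, $\nu\ge1$ and $|\Lambda|\ge2^{12}\nu$.

\emph{A random field.} Give the Hermitian $|\Lambda|\times|\Lambda|$ matrices the real inner product $\mathrm{tr}(BB')$, and let $\Xi$ be a standard Gaussian element of this space. Define
\[
\phi(\bm u)=|\Lambda|^{-1/2}\big(e^{2\pi\mathrm i\bm k^\top\bm u}\big)_{\bm k\in\Lambda},\qquad X(\bm u)=\phi(\bm u)^*\,\Xi\,\phi(\bm u).
\]
The field $X$ is real, centered and Gaussian, with variance $1$. Its covariance $r(\bm u,\bm u')=|\phi(\bm u)^*\phi(\bm u')|^2$ is nonnegative and integrates to $1/|\Lambda|$. The variance of $\partial X/\partial u_j$ is $8\pi^2|\Lambda|^{-1}\sum_{\bm k\in\Lambda}k_j^2$, where coordinates are numbered $2,\dots,d$. Minkowski's inequality therefore gives $\E|\nabla X(\bm u)|_\gamma^6\le15(8\pi^2S^2)^3$. Hence, for an absolute constant $C_2$, with probability at least $15/16$,
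\begin{equation}\label{eq:energy}
\varepsilon^6\int|\nabla X|_\gamma^6\,\mathrm d\bm u\le C_2.
\end{equation}

Let $\tau_1=1/(2\sqrt\nu)$. For $\tau\in\{0,\tau_1\}$, put $J_\tau=\int\sin(X+\tau)\,\mathrm d\bm u$. Then $\E J_0=0$ and $\E J_{\tau_1}=e^{-1/2}\sin\tau_1\ge\tau_1/2$. The Hermite expansion of $\sin(\cdot+\tau)$ shows that the covariance of $\sin(X+\tau)$ at two points is at most $r$. So $\mathrm{Var}(J_\tau)\le1/|\Lambda|$, and
\begin{equation}\label{eq:J}
\Prob\big(|J_\tau-\E J_\tau|>\tau_1/8\big)\le\frac{256\nu}{|\Lambda|}\le\frac1{16}.
\end{equation}

\emph{The models.} Fix a $C^1$ function $\eta:\R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $(-5,5)$, and satisfies $|\eta'|\le1/2$. Define
\[
L=a-|t-\ell-a|+\varepsilon\,\eta\Big(\frac{t-\ell}\varepsilon\Big)\sin(X(\bm u)+\tau).
\]
Let $L'$ equal $1$ for $t\le\ell+a/2$ and $0$ for $t\ge\ell+a$, and let it be linear in $t$ in between. This model arises from the family $L+\theta L'$ at $\theta=0$.

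The slab lies in $\{0<t<\ell+a/2\}$. For fixed $\bm u$, the loss increases in $t$ up to $\ell+a$ and then decreases, with slope between $1/2$ and $3/2$ in absolute value. For $|y|\le\varepsilon$, it follows that
\[
\{L>y\}=\{\ell+y-\varepsilon\sin(X+\tau)<t<\ell+2a-y\}.
\]
This event has probability $1-\alpha-2y+\varepsilon J_\tau$. Consequently
\begin{equation}\label{eq:target}
v=\frac{\varepsilon J_\tau}2,\qquad A=\frac{3a}4-v+\varepsilon J_\tau=\frac{3a}4+\frac{\varepsilon J_\tau}2.
\end{equation}
For each $\bm u$, the set $\{t:|L-v|\le h\}$ has length at most $8h$. Also $|\nabla L|_\gamma\le3/2+\varepsilon|\nabla X|_\gamma$ and $|\nabla L'|_\gamma\le2/a$. Thus, for a suitable $K_0(\alpha)$, the model belongs to $\F$ whenever \eqref{eq:energy} holds.

\emph{Information about $\tau$.} Let $\Xi_\tau=\Xi+\tau I$, so that $X+\tau=\phi^*\Xi_\tau\phi$. An evaluation outside the slab does not depend on $\Xi_\tau$. An evaluation at a point $(t,\bm u)$ of the slab, including the gradients, is determined by the vector $\Xi_\tau\phi(\bm u)$. We reveal this whole vector, and we condition on the random numbers of the method.

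Let $P_i$ be the orthogonal projection matrix onto the span of the vectors $\phi(\bm u)$ that correspond to slab points among the first $i$ evaluations. Let $V_i$ be the orthogonal complement of $\{B:BP_i=0\}$ in the space of Hermitian matrices. The information revealed after $i$ evaluations is exactly the projection of $\Xi_\tau$ onto $V_i$. The space $V_i$ contains $V_{i-1}$ and is determined by the earlier information. By induction, given that information, the projection of $\Xi_\tau$ onto $V_i\ominus V_{i-1}$ is Gaussian with identity covariance, and its mean is $\tau$ times the projection of $I$.

The chain rule now shows that the relative entropy between the laws of the revealed data under $\tau=0$ and $\tau=\tau_1$ is
\[
\frac{\tau_1^2}2\,\E\|\mathrm{proj}_{V_n}I\|^2.
\]
Since $(I-P_n)P_n=0$, the matrix $I-P_n$ is orthogonal to $V_n$. Hence
\[
\|\mathrm{proj}_{V_n}I\|^2\le\|P_n\|^2=\mathrm{rank}\,P_n,
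\]
which is at most the number of points in the slab. The relative entropy is thus at most $\tau_1^2\nu/2=1/8$. By Pinsker's inequality, the two error probabilities of any test of $\tau=0$ against $\tau=\tau_1$ sum to at least $3/4$.

\emph{Conclusion.} Put $\hat J=2((1-\alpha)\hat\mu-3a/4)/\varepsilon$, and decide for $\tau_1$ if $\hat J>\tau_1/4$. By \eqref{eq:target}, $|\hat J-J_\tau|\le2|\hat\mu-\mu|/\varepsilon$. The test can fail only if \eqref{eq:energy} fails, or the event in \eqref{eq:J} occurs, or the model is in $\F$ and $|\hat J-J_\tau|\ge\tau_1/8$. Each error probability is therefore at most $1/8+256\mathcal R/(\varepsilon\tau_1)^2$. It follows that
\[
\mathcal R\ge\frac{(\varepsilon\tau_1)^2}{2^{10}}=\frac{\varepsilon^2}{2^{12}\nu},
\]
which proves both (a) and (b).
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, constants may also depend on $b$. For $s\ge1$, let $q(s)$ be the largest $q\le d$ with $\sum_{j\le q}\gamma_j^{-1}\le s^2$. The map $(\bm k,\bm e)\mapsto2\bm k+\bm e$ is injective when $\bm e$ ranges over the $0$--$1$ vectors supported on the first $q(s)$ coordinates. Hence $N(3s)\ge2^{q(s)}N(s)$, and
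\begin{equation}\label{eq:growth}
N(3^is)\ge2^{iq(s)}N(s),\qquad i\ge1.
\end{equation}

The assumption on the weights gives $\sum_{j\le q}\gamma_j^{-1}\le e^{(b+1)(q-1)}$. So $q(s)\ge\min\{d,2\log s/(b+1)\}$. The cube $[-e^d,e^d]^d$ contains at least $e^{d^2}\ge n$ integer points, which gives $\log s_n\le(b+3)d/2$. Therefore
\begin{equation}\label{eq:q}
q(s)\ge\frac{2\log s}{b+3}\qquad\text{for }1\le s\le s_n.
\end{equation}

For the upper bounds, take $i=\lceil3(b+3)/\log2\rceil$ and $s=3^{-i}s_n/2$. If $s>1$, then \eqref{eq:growth}, \eqref{eq:q} and the minimality of $s_n$ give
\[
s^6N(s)\le2^{iq(s)}N(s)\le N(s_n/2)<n.
\]
Thus Theorem~\ref{thm:upper} applies with $\max\{1,s\}\ge cs_n$.

For the lower bounds, let $s'=e^{b+1}s_n$ and $q=q(s')$. Then $q\ge2$, so that $2^q/3\ge2^{q/5}$. Also $\log(2^{14}s')\le Cq$ by \eqref{eq:q}. For $S=3^is'$, \eqref{eq:growth} gives
\[
\frac{N(S)}S\ge\frac{2^{iq/5}\,n}{s'}\ge2^{14}n
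\]
once $i=i(b)$ is large enough. Since $S\le Cs_n$, Theorem~\ref{thm:lower}(b) gives the adaptive bound. Part (a) gives the nonadaptive bound if $S\le n$.

It remains to treat $S>n$. Counting lattice points in the first two coordinates shows that $s_n\le C\sqrt n$. So $n$ and $s_n$ are bounded in this case, and the claim follows from $\Rnon\ge\Rad$.
\end{proof}

\begin{remark}\label{rem:mean}
Under the hypotheses of Theorem~\ref{thm:main}, the rate $1/(ns_n^2)$ is also minimax for the plain mean $\E L'$ over locally Lipschitz functions satisfying \eqref{eq:A2}, with or without adaptivity. For the upper bound, use $\hat G$ as a control variate and apply \eqref{eq:G}. For the lower bound, repeat the proof of Theorem~\ref{thm:lower}(b) with $L'=\varepsilon\sin(X+\tau)$, whose mean is $\varepsilon J_\tau$, enlarging $K_0$ if necessary. With two batches, the jump and the unknown VaR therefore cost only a constant factor.
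\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The size of the gain}

For equal weights, $1/s_n$ is comparable to the $n$th largest of the numbers $(1+|\bm k|^2)^{-1/2}$, $\bm k\in\Z^d$. These are the approximation numbers of the embedding of $H^1(\mathbb T^d)$ into $L^2(\mathbb T^d)$. By \citet[Theorem~1.1 of the arXiv version]{kmu}, with absolute constants,
\begin{equation}\label{eq:flat}
s_n^2\asymp\begin{cases}1,&n\le d,\\[2pt]\dfrac{\log n}{\log(1+d/\log n)},&d\le n\le2^d,\\[10pt]d\,n^{2/d},&n\ge2^d.\end{cases}
\end{equation}
In particular, if $n$ is at most a fixed power of $d$, no method gains more than a constant factor on this class.

For $\gamma_j=j^{-2a}$ with $a>0$, $n\ge2$ and $d\ge\log_2n$, we have
\begin{equation}\label{eq:poly}
s_n^2\asymp(\log n)^{2a+1},
\end{equation}
with constants depending only on $a$. The upper bound follows by counting the $0$--$1$ vectors in the first $\lceil\log_2n\rceil$ coordinates. For the lower bound, let $\Theta(t)=\sum_{k\in\Z}e^{-tk^2}$. For every $\beta>0$,
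\[
\log N(s)\le\beta s^2+\sum_{j\ge1}\log\Theta(\beta j^{2a})\le\beta s^2+\beta^{-1/(2a)}\int_0^\infty\log\Theta(x^{2a})\,\mathrm dx.
\]
The integral is finite, and optimizing over $\beta$ gives $\log N(s)\le C_as^{2/(2a+1)}$. Theorem~\ref{thm:main} applies with $b=2a$.

When $d$ and the weights are fixed and $n\to\infty$, the range of Theorem~\ref{thm:main} is eventually left, and our bounds no longer match. Here $N(s)\asymp s^d$. For $K\ge K_0(\alpha)$ and large $n$, Theorems~\ref{thm:upper} and \ref{thm:lower} give
\[
\Rnon\ge c\,n^{-1-1/d},\qquad c\,n^{-1-2/(d-1)}\le\Rad\le C\,n^{-1-2/(d+6)},
\]
with constants that now depend on $d$ and $\gamma$ as well. For $d\ge7$, the two-batch estimator thus has a better exponent than every nonadaptive method on $\F$. For $d\ge3$, its root mean squared error $O(n^{-1/2-1/(d+6)})$ is of smaller order than the bound of \citet{he}, although the two sets of assumptions are different.

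\subsection{Multiple assets}

Assumption~\ref{ass} can be checked by the integration by parts that is used to bound densities in Malliavin calculus \citep[Section~2.1]{nualart}.

\begin{proposition}\label{prop:check}
Let $L\in C^2(\R^d)$ and $L'\in C^1(\R^d)$. Suppose that each of
\[
|\nabla L|^{-1},\quad|\nabla L|_\gamma,\quad\sup_{|\bm x|=1}|(\nabla^2L)\bm x|_\gamma,\quad\Delta L-\z^\top\nabla L,\quad L',\quad|\nabla L'|_\gamma
\]
has $L^9$ norm at most $K_1$. Then Assumption~\ref{ass} holds for every $\alpha$, with $K$ depending only on $K_1$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:A2} is immediate. Put $Y=1+|L'|^6+|\nabla L|_\gamma^6$ and $\bm V=Y\nabla L/(|\nabla L|^2+\epsilon)$ with $\epsilon>0$. Then
\[
|\z^\top\bm V-\mathrm{div}\,\bm V|\le\frac{|\nabla Y|}{|\nabla L|}+Y\,\frac{|\Delta L-\z^\top\nabla L|+2\|\nabla^2L\|_{\mathrm{op}}}{|\nabla L|^2}.
\]
Both $|\bm V|$ and the right side are bounded by sums of products of at most nine of the listed quantities. By H\"older's inequality, their means are at most $C(K_1)$. Let $\Psi(y)=\max\{-h,\min\{h,y-v\}\}$. Gaussian integration by parts, justified by a cutoff at infinity, gives
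\[
\E\Big[\frac{Y|\nabla L|^2}{|\nabla L|^2+\epsilon}\one\{|L-v|\le h\}\Big]=\E\big[\Psi(L)(\z^\top\bm V-\mathrm{div}\,\bm V)\big]\le C(K_1)\,h.
\]
Letting $\epsilon\downarrow0$ proves \eqref{eq:A1}.
\end{proof}

As in Portfolio~A of \citet{he}, consider $d$ independent Black--Scholes assets with the same parameters. The portfolio holds one call and one put on each asset, with a common strike and a common maturity beyond the risk horizon $\tau$. Let $\theta$ be the interest rate. After centering and scaling,
\[
L=\frac1{\sqrt d}\sum_{j=1}^dg(z_j),\qquad L'=\frac1{\sqrt d}\sum_{j=1}^d\dot g(z_j),
\]
where $g$ and $\dot g$ have mean zero. These two functions and their derivatives grow at most exponentially. In the usual Black--Scholes notation,
\[
g'(z)=-\sigma\sqrt\tau\,S_\tau(z)\,\big(2\Phi(d_1(z))-1\big),
\]
where $d_1$ and $\log S_\tau$ are affine in $z$. So $g'$ changes sign at one simple zero, and the loss is not monotone in any factor. The formula also shows that $\E|g'(z_1)|^{-9/10}<\infty$.

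For $d\ge10$, the inequality of arithmetic and geometric means and Jensen's inequality give
\[
\E|\nabla L|^{-9}\le\big(\E|g'(z_1)|^{-9/d}\big)^d\le\big(\E|g'(z_1)|^{-9/10}\big)^{10}.
\]
Take equal weights. The squares of $|\nabla L|$, $|\nabla L'|$ and $\|\nabla^2L\|_{\mathrm{op}}$ are bounded by averages of identically distributed variables with finite moments. The quantities $L'$ and $\Delta L-\z^\top\nabla L$ are normalized sums of independent centered variables, so Rosenthal's inequality bounds their moments. Proposition~\ref{prop:check} therefore applies with one constant for all $d\ge10$. For $n\le e^{d^2}$, the two-batch estimator has mean squared error at most $C/(ns_n^2)$ on these portfolios, with $s_n^2$ as in \eqref{eq:flat} and $C$ independent of $d$.

\subsection{Delta-gamma approximation}

After diagonalization and centering, a quadratic loss and its derivative with respect to the mean of a risk factor take the form
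\[
L=\sum_{j=1}^d\big(a_jz_j+b_j(z_j^2-1)\big),\qquad L'=\sum_{j=1}^dc_jz_j.
\]
Suppose that $\sum_j(a_j^2+b_j^2+c_j^2)/\gamma_j\le K_2$ and that at least ten of the $|b_j|$ exceed $1/K_2$. The signs of the $b_j$ are arbitrary. Ten components of $\nabla L$ then have a bounded joint density, which bounds $\E|\nabla L|^{-9}$. The other conditions of Proposition~\ref{prop:check} follow from the equivalence of moments for Gaussian polynomials of degree two. Thus Assumption~\ref{ass} holds with $K$ depending only on $K_2$. For $\gamma_j=j^{-2a}$, \eqref{eq:poly} shows that the two-batch estimator has mean squared error $O(n^{-1}(\log n)^{-2a-1})$, uniformly in $d\ge\log_2n$.

\section{Conclusion}\label{sec:concl}

Under the hypotheses of Theorem~\ref{thm:main}, we have found the minimax error of CVaR sensitivity estimation up to constants that do not depend on the dimension. On this class, the deterioration of RQMC with the dimension is shared by every method that fixes its scenarios in advance. A second batch of scenarios squares the gain, and no method does better in order.

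These are worst-case results for first-order regularity, and smoother models may allow faster rates. The cost counts model evaluations only. The constants have not been optimized, and we make no claim about the practical performance of the estimator. Our bounds do not determine the exact adaptive rate for fixed $d$ and $n\to\infty$.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
All constants in this proof are absolute. Only the coordinates in $\mathcal J=\{j:\gamma_j^{-1}\le S^2\}$ enter $\kappa$, and $1\in\mathcal J$. For $\beta>0$, put $\rho_j=e^{-\beta/\gamma_j}$. Mehler's formula gives
\[
\kappa(\z)\le e^{\beta S^2}\prod_{j\in\mathcal J}\sum_{l\ge0}\rho_j^lH_l(z_j)^2=e^{\beta S^2}\prod_{j\in\mathcal J}\frac1{\sqrt{1-\rho_j^2}}\exp\Big(\frac{\rho_jz_j^2}{1+\rho_j}\Big).
\]
Since $\E\exp\{\rho z_1^2/(2+2\rho)\}=\sqrt{1+\rho}$, we obtain
\[
(\E\sqrt\kappa)^2\le e^{\beta S^2}\prod_{j\in\mathcal J}\sqrt{\frac{1+\rho_j}{1-\rho_j}}.
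\]
By Jacobi's two-square identity, for $0<\rho<1$,
\[
\Big(\sum_{k\in\Z}\rho^{k^2}\Big)^2=1+4\sum_{l\ge1}\frac{\rho^l}{1+\rho^{2l}}\ge1+2\sum_{l\ge1}\rho^l=\frac{1+\rho}{1-\rho}.
\]
Hence
\begin{equation}\label{eq:Z}
(\E\sqrt\kappa)^2\le e^{\beta S^2}Z(\beta),\qquad Z(\beta)=\sum_{\bm k\in\Z^{\mathcal J}}e^{-\beta|\bm k|_\gamma^2}.
\end{equation}

Now draw $\bm k\in\Z^{\mathcal J}$ with probability $e^{-\beta|\bm k|_\gamma^2}/Z(\beta)$, and let $W=|\bm k|_\gamma^2$. The mean of $W$ varies continuously from $\infty$ to $0$ as $\beta$ increases, so we may choose $\beta$ with $\E W=2S^2$. The components $k_j$ are independent and satisfy
\[
\E k_j^4\le C\big(\E k_j^2+(\E k_j^2)^2\big).
\]
Indeed, put $t=\beta/\gamma_j$. For $t\ge1$, both moments are of order $e^{-t}$. For $t<1$, comparison with integrals gives $\E k_j^2\asymp t^{-1}$ and $\E k_j^4\asymp t^{-2}$. Since $\gamma_j^{-1}\le S^2$ on $\mathcal J$, it follows that
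\[
\E W^2\le(\E W)^2+\sum_{j\in\mathcal J}\frac{\E k_j^4}{\gamma_j^2}\le C(\E W)^2+CS^2\,\E W\le CS^4.
\]

The Paley--Zygmund inequality gives $\Prob(W\ge S^2)\ge2c$ for some $c>0$. Markov's inequality gives $\Prob(W>C_1^2S^2)\le c$ if $C_1$ is large. Therefore
\[
c\le\Prob(S^2\le W\le C_1^2S^2)\le\frac{N(C_1S)\,e^{-\beta S^2}}{Z(\beta)}.
\]
Combining this with \eqref{eq:Z}, and taking $C_1\ge1/c$, proves the lemma.
\end{proof}

\end{document}
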